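\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Def}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\def \qed {\hfill \vrule height6pt width 6pt depth 0pt}

\begin{document}

\title{On whether majority voting settles at the core when the number of voters is even: a note}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a committee which repeatedly puts a uniformly drawn proposal to a majority vote against the status quo. The policy space has dimension $k\geq 2$, pay-offs are $C^2$ with negative definite Hessians, and the core is a single interior point $z$, the ideal point of at most one voter. With an {\em odd} number of voters the status quo converges to $z$ almost surely, and after $t$ proposals its distance from $z$ is of order $t^{-1/k}$ in probability. With an {\em even} number, if $z$ is nobody's ideal point, is accessible by majority moves and satisfies a non-degeneracy condition, the order is exactly $t^{-1/(k+1)}$. Even then the committee {\em need not settle}: for an open set of four-voter situations in the plane, the status quo almost surely leaves a fixed neighbourhood of $z$ infinitely often. We also show that accessibility, recently established for Euclidean preferences, can fail for other preferences.
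\end{abstract}

\noindent{\em Keywords:} Spatial voting; Core; Accessibility; Random amendments.

\section{Introduction}

In spatial majority voting with an odd number of voters, a policy which nothing beats is a policy which beats everything. Bhattacharya and Ciardiello (2022) showed that this equivalence breaks down when the number is even: a singleton interior core which is the ideal point of at most one voter is never a Condorcet winner. Bhattacharya and Ciardiello (2026) then recovered part of what is lost. For Euclidean voters with no three ideal points collinear, such a core point, if it is nobody's ideal point, can be reached from every policy by a suitably chosen sequence of majority votes.

In this note we ask whether the missing Condorcet property matters to a committee in which nobody chooses that sequence. Proposals arrive at random, and each replaces the status quo if it wins a majority. Does the committee settle at the core, and how fast? Under the assumptions of Section 2, an odd committee always settles, and needs about $\varepsilon^{-k}$ proposals to come within $\varepsilon$ of the core in dimension $k$. For an even committee whose core is nobody's ideal point we find three differences. If the core is accessible and non-degenerate, the number of proposals needed is about $\varepsilon^{-(k+1)}$, as though there were one more issue to decide. Such a core can be repelling, so that the committee abandons it again and again. And for non-Euclidean preferences the core need not be accessible at all.

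One might suspect that these are knife-edge effects, since cores in several dimensions are usually fragile. However, the repelling core, and with it the slower rate, occur on an {\em open set} of situations with four voters and two issues.

Markov models of voting go back to Ferejohn et al.\ (1980) and Packel (1981). The closest is that of Ferejohn et al.\ (1984), in which each new policy is drawn from those that beat the current one. For Euclidean preferences they prove that a limiting distribution exists and bound its concentration around a centrally located set. The idea that such a process is drawn to a Condorcet winner belongs to that literature, and our result for odd committees serves mainly as a benchmark. We know of no earlier result on the effect of parity on the rate, or on a repelling singleton core.

Section 2 sets up the model. Section 3 states, discusses and proves the results, and Section 4 concludes.

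\section{Preliminary definitions and notation}

The set of policies $Z\subset\R^k$, $k\geq2$, is compact and convex with non-empty interior. Each voter $i$ in the finite set $N$ has a pay-off function $u_i\in C^2(Z,\R)$ whose Hessian is everywhere negative definite. (Bhattacharya and Ciardiello (2022) require only $C^1$ and strict concavity.) The maximizer of $u_i$ is $i$'s {\em ideal point}, and $G=(Z,N,(u_i)_{i\in N})$ is a {\em voting situation}.

\begin{Def}[Domination and the Core]
We say that $x$ beats $y$, and write $x\succ y$, if $u_i(x)>u_i(y)$ for more than $|N|/2$ voters. Put $W(y)=\{x\in Z:x\succ y\}$. The core is $K=\{y\in Z:W(y)=\emptyset\}$.
\end{Def}

\noindent{\bf Standing assumption.} $K=\{z\}$, where $z$ is in the interior of $Z$ and is the ideal point of at most one voter.

\medskip
The core is {\em accessible} if for every $y\neq z$ there is a finite chain $y=y_0\prec y_1\prec\dots\prec y_m=z$.

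\begin{Def}[The Amendment Process]
Fix $X_0\in Z\setminus\{z\}$. At each date $t\geq1$ a proposal is drawn uniformly from $Z$, independently of the past. The status quo $X_t$ equals this proposal if it beats $X_{t-1}$, and equals $X_{t-1}$ otherwise. The successive adopted policies are denoted by $Y_0=X_0,Y_1,Y_2,\dots$.
\end{Def}

We say that $|X_t-z|$ is {\em of order} $t^{-\alpha}$ if, for every $X_0$ and $\varepsilon>0$, there is $\lambda>0$ such that
$$\Pr\big(\lambda^{-1}t^{-\alpha}\leq|X_t-z|\leq\lambda t^{-\alpha}\big)\geq1-\varepsilon\quad\mbox{for all large }t.$$

We recall the pairwise symmetry condition (Plott, 1967; Duggan, 2018).

\head{Fact 1} Let $y$ be an interior core point. If $|N|$ is odd, some gradient $\nabla u_i(y)$ vanishes. If $|N|$ is even and none vanishes, the voters can be matched in pairs whose gradients at $y$ point in opposite directions. Conversely, a point at which all voters can be so matched is in the core.

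\medskip
Indeed, if no gradient vanishes and $v$ is orthogonal to none of them, exactly half the voters gain in direction $v$, since neither $v$ nor $-v$ benefits a majority. Moving $v$ across one of the hyperplanes $\nabla u_i(y)^\perp$ shows that opposite rays carry equally many gradients. For the converse, every majority contains a pair.

Place the origin at $z$ and normalize $u_i(0)=0$. Suppose $z$ is nobody's ideal point, so that $|N|=2n$. After rescaling, the pay-offs of the $j$th pair are
$$u_j^{\pm}(x)=\pm g_j\cdot x-A_j^{\pm}(x)+o(|x|^2),\qquad |g_j|=1,$$
where the $A_j^\pm$ are positive definite quadratic forms. Put $Q_j=A_j^++A_j^-$ and $H_j=g_j^\perp$. Let $L_j$ be the line through $0$ which is $Q_j$-orthogonal to $H_j$; it is the tangent to the pair's contract curve. Let $\pi_j$ be the projection on $L_j$ along $H_j$.

\begin{Def}[Regular Core]
Let $|N|$ be even. If $z$ is nobody's ideal point, the core is regular when $H_1,\dots,H_n$ are distinct and $L_1,\dots,L_n$ do not all coincide. If $z$ is a voter's ideal point, the core is regular when the gradients of the other voters at $z$ are pairwise linearly independent.
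\end{Def}

\section{The results and some discussions}

Our two main results are the following.

\head{Proposition 1} {\em Suppose $|N|$ is even, $z$ is nobody's ideal point, and the core is regular and accessible. Then $|X_t-z|$ is of order $t^{-1/(k+1)}$.}

\head{Proposition 2} {\em Let $Z$ be a disc in $\R^2$ and $|N|=4$. There is a non-empty $C^2$-open set of pay-off profiles, each of which satisfies the standing assumption and the hypotheses of Proposition 1 and has the following property. For some $\delta>0$ and every $X_0$,
$$\limsup_{t\to\infty}|X_t-z|\geq\delta\quad\mbox{almost surely}.$$
Moreover, $\Pr(|Y_l-z|\leq s)\leq C\sqrt s$ for all $l\geq0$ and $s>0$, with $C$ depending only on the profile and $X_0$.}

\medskip
They should be compared with the benchmark.

\head{Proposition $1'$} {\em Suppose either that $|N|$ is odd, or that $|N|$ is even, $z$ is a voter's ideal point and the core is regular and accessible. Then $X_t\to z$ almost surely, and $|X_t-z|$ is of order $t^{-1/k}$.}

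\medskip
Bhattacharya and Ciardiello (2026) close by suggesting that their theorem be studied under weaker assumptions. The last result shows that it does not extend to all smooth strictly concave pay-offs, and that accessibility cannot be dropped from Proposition 1.

\head{Proposition 3} {\em There is a situation with six voters in the plane and $C^\infty$ pay-offs which satisfies the standing assumption, and whose core is regular and is nobody's ideal point, but is not accessible from any point of a certain disc.}

\medskip
\noindent{\em Remark 1} Let preferences be Euclidean, with distinct ideal points in $Z$, no three of them collinear and none equal to $z$. Then $L_j$ joins the ideal points of pair $j$ and $H_j=L_j^\perp$, so the core is regular. It is accessible by Bhattacharya and Ciardiello (2026). Hence Proposition 1 applies. In this case every majority move reduces the distance to $z$ (compare Davis et al., 1972), because a majority contains a pair and $u_j^++u_j^-$ is a negative multiple of $|x|^2$. So these committees are slow, but they do settle.

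\medskip
\noindent{\em Remark 2} Add to any committee of Proposition 2 a fifth voter with ideal point $z$. The core does not change, but by Proposition $1'$ the committee now settles there, and the order improves from $t^{-1/3}$ to $t^{-1/2}$.

\medskip
The proofs need some preparation. Write $B_r$ for the closed ball of radius $r$ about $0$. The letters $c,C$ denote positive constants which may change from line to line, and $f\asymp h$ means $ch\leq f\leq Ch$. Put $w(y)=\vol W(y)/\vol Z$. The sequence $(Y_l)$ is a Markov chain whose kernel $P(y,\cdot)$ is uniform on $W(y)$, and the process $(X_t)$ stays at $y$ for a geometric time of mean $1/w(y)$.

\head{Fact 2} A relation $x\succ y$ survives small changes in $x$, $y$ and the pay-offs. In particular $w$ is bounded away from zero outside any neighbourhood of $z$. Also, by concavity, $x\succ y$ implies $y+\lambda(x-y)\succ y$ for $0<\lambda\leq1$.

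\medskip
Suppose the core is regular and is nobody's ideal point. For $y\neq0$ put
$$D_j(y)=\{x\in y+H_j:Q_j(x)<Q_j(y)\}.$$
This is a $(k-1)$-dimensional ellipsoid centred at $\pi_jy$, and it is empty only if $y\in L_j$. Give it the density $Q_j(y)-Q_j(x)$ with respect to $(k-1)$-dimensional volume. The sum of these $n$ measures is non-zero by regularity. Normalize it to a probability measure $P_*(y,\cdot)$. The first lemma says that $P_*$ describes the adopted policies near the core. Write $P_r(y,A)=P(ry,rA)$.

\head{Lemma 1} {\em (a) $W(y)\subseteq B_{C|y|}$.

(b) If $z$ is nobody's ideal point, each $x\in W(y)$ satisfies $|g_j\cdot(x-y)|\leq C|y|^2$ for some $j$, and $w(y)\leq C|y|^{k+1}$.

(c) If in addition the core is regular, then $w(y)\asymp|y|^{k+1}$. Further, for bounded continuous $f$, the function $P_*f$ is continuous on $\R^k\setminus\{0\}$, and $P_rf\to P_*f$ uniformly on its compact subsets as $r\to0$.}

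\head{Proof of Lemma 1.} Let $S$ be a majority. No direction has a positive inner product with all $\nabla u_i(0)$, $i\in S$. So some convex combination $U$ of their pay-offs has $\nabla U(0)=0$, and $-U(x)\asymp|x|^2$. If all members of $S$ prefer $x$ to $y$ then $U(x)>U(y)$. This gives (a).

For $x\in Z\cap B_{C|y|}$ we have $u_i(x)-u_i(y)=\nabla u_i(0)\cdot(x-y)+O(|y|^2)$. Thus a voter with non-zero gradient votes according to the sign of $\nabla u_i(0)\cdot(x-y)$, except when $x$ lies in a {\em slab} of width $O(|y|^2)$ and volume $O(|y|^{k+1})$. In case (b), outside the slabs every pair splits its votes and there is a tie. This gives (b).

For (c), let $r\to0$ and $y_r\to y\neq0$, and consider $W(ry_r)$. The slabs of two different pairs meet in volume $O(r^{k+2})$, which is negligible. A point lying in slab $j$ alone wins exactly when both members of pair $j$ vote for it. Write the point as $r(y_r+h+rsg_j)$ with $h\in H_j$ and $s\in\R$. The volume element is $r^{k+1}\,dh\,ds$, and the two gains in pay-off are
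$$r^2\big(\pm s-A_j^\pm(y+h)+A_j^\pm(y)+o(1)\big),$$
uniformly for bounded $h$ and $s$. In the limit, both are positive for $s$ in an interval of length $\max\{0,Q_j(y)-Q_j(y+h)\}$. Hence $r^{-k-1}w(ry_r)$ has a positive limit, and $P_r(y_r,\cdot)\to P_*(y,\cdot)$ weakly. As this holds whenever $y_r\to y$, (c) follows by compactness and Fact 2. \qed

\head{Lemma 2} {\em (a) If $0\leq d\leq|y|/2$, then $P(y,B_s)\leq2^kP(y,B_s+dy/|y|)$.

(b) If $|y|\geq\rho$ and $0<\varepsilon\leq1/2$, then $P(y,B_{\varepsilon\rho})\leq6\cdot2^k\varepsilon\,P(y,B_\rho)$.}

\head{Proof of Lemma 2.} The homothety with centre $y$ and ratio $1-d/|y|\geq1/2$ maps $W(y)$ into itself, by Fact 2, and maps $B_s$ into $B_s+dy/|y|$. This proves (a). For (b), take $s=\varepsilon\rho$ and let $d$ run over the multiples of $3\varepsilon\rho$ in $[0,\rho/2]$. This gives at least $1/(6\varepsilon)$ disjoint balls inside $B_\rho$. \qed

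\medskip
The next lemma reduces the question of rates to a count of visits. For the chain started at $Y_0=x$, let $\sigma$ be the first index with $Y_\sigma\in B_\rho$. Let $\mu_{x,\rho}(A)$ be the expected number of indices $l\leq\sigma$ with $Y_l\in A$. We always take $0<\rho\leq\operatorname{diam}Z$.

\head{Lemma 3} {\em Suppose $w(y)\asymp|y|^\beta$ and that, for some $0<\gamma<\beta$,
\begin{equation}\label{visits}
\mu_{x,\rho}(B_r)\leq C(r/\rho)^\gamma\quad\mbox{for all }x\neq0\mbox{ and all }\rho\leq r.
\end{equation}
Then $|X_t|$ is of order $t^{-1/\beta}$.}

\head{Proof of Lemma 3.} Let $\tau$ be the first date at which $X_t\in B_\rho$.

For the lower bound take $\rho=\varepsilon t^{-1/\beta}<|X_0|$. If $|X_t|\leq\varepsilon\rho$, then either $X_\tau\in B_{\varepsilon\rho}$ or the process moves within $t$ periods after $\tau$. The first event has probability at most $C\varepsilon$ by Lemma 2(b). The second has probability at most $Ct\rho^\beta=C\varepsilon^\beta$.

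For the upper bound let $\rho$ be small, $R\geq\rho$ and $T=\lceil\rho^{-\beta}\rceil$. Call a date {\em bad} if $|X_t|>R$. Summing (\ref{visits}) over dyadic shells, the expected number of bad dates before $\tau$ is
\begin{equation}\label{bad}
\int_{|y|>R}\frac{d\mu_{x,\rho}(y)}{w(y)}\leq CT(\rho/R)^{\beta-\gamma}.
\end{equation}
With $R=\rho$ this gives $\E\tau\leq CT$.

Let $a\leq T$ be the supremum, over starting points, of the expected number of bad dates among the first $T$. Once in $B_\rho$, the process makes no move for $T$ periods with probability at least $c$. Restarting at the first move after $\tau$, we see that $a$ is at most the right side of (\ref{bad}) plus $(1-c)a$. So $a\leq CT(\rho/R)^{\beta-\gamma}$. By the Markov property, $a$ bounds the expected number of bad dates in any block of $T$ consecutive dates.

Now start at $x\in B_\rho\setminus\{0\}$ and put $q=w(x)\leq C/T$. Let $p(m)$ be the probability that date $m$ is bad under the initial law $P(x,\cdot)$. Conditioning on the date of the first move and grouping the terms in blocks of length $T$, we get, for every $m$,
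$$\Pr(|X_m|>R)=\sum_{l=1}^mq(1-q)^{l-1}p(m-l)\leq\frac{aq}{1-(1-q)^T}\leq a\Big(q+\frac1T\Big).$$
The last step uses $(1-q)^T\leq(1+qT)^{-1}$. So, from any starting point,
$$\Pr(|X_t|>R)\leq\Pr(\tau>t)+C(\rho/R)^{\beta-\gamma}.$$
For $\rho=\lambda t^{-1/\beta}$, $R=\lambda\rho$ and $t$ large, this is at most $C\lambda^{-\beta}+C\lambda^{\gamma-\beta}$. \qed

\head{Lemma 4} {\em If the core is accessible, then for each $\delta>0$ there is $C_\delta$ such that $\mu_{x,\rho}(Z\setminus B_\delta)\leq C_\delta\rho^{-k}$ for all $x$ and $\rho$. In particular, for fixed $\rho$, $\E\sigma$ is bounded in $x$.}

\head{Proof of Lemma 4.} Take a chain $y=y_0\prec\dots\prec y_m=0$. By Fact 2 it remains a chain when each $y_l$ varies in a small neighbourhood. So from every point near $y$ we have $\Pr(Y_m\in B_\rho)\geq c\rho^k$. By compactness there are $m$ and $c$ such that, from every point outside $B_\delta$, the chain enters $B_\rho$ within $m$ steps with probability at least $c\rho^k$. The expected number of visits to $Z\setminus B_\delta$ up to that entry is therefore at most $1+m/(c\rho^k)$. \qed

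\medskip
The main difficulty is to establish (\ref{visits}) for Proposition 1, since the chain may drift away from the core. We rescale a supposed sequence of counterexamples to obtain an invariant measure for $P_*$, and show that no such measure exists. {\em Lemmas 5--7 are under the hypotheses of Proposition 1, with $\gamma=k+\frac12$.}

\head{Lemma 5} {\em For some $c_0>0$, every point $y$ of the open cone
$$O=\{y:|g_j\cdot y|<c_0|y|\mbox{ for some }j\}$$
satisfies $\liminf_{s\to0}s^{-k}(P_*+P_*^2)(y,B_s)>0$.}

\head{Proof of Lemma 5.} If $y\in H_j\setminus\{0\}$, then $D_j(y)$ is centred at $0$ and $P_*(y,B_s)\geq cs^{k-1}$ for small $s$. Suppose $0<|g_j\cdot y|<c_0|y|$, and take $i\neq j$. As $H_i\neq H_j$, the hyperplane $y+H_j$ meets $H_i$ transversally, and the intersection contains a point $x_0$ with $0<|x_0|\leq C|g_j\cdot y|$. If $c_0$ is small, $x_0\in D_j(y)$. So, with probability at least $cs$, the first step leads to a point $x$ near $x_0$ with $|g_i\cdot x|\leq s/2$. From such a point, a step in $D_i(x)$ lands in $B_s$ with probability at least $cs^{k-1}$. Here $c$ may depend on $y$. \qed

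\head{Lemma 6} {\em Let $\nu$ be a measure on $\R^k$ with $\nu(B_s)\leq s^\gamma$ for all $s>0$, $\nu(O)=0$ and $\nu P_*=\nu$. Then $\nu=0$.}

\head{Proof of Lemma 6.} Suppose not, and let $E$ be the support of $\nu$ with $0$ removed. Then $E\cap O=\emptyset$. If $U$ is open and $\nu(U)=0$, the function $P_*(\cdot,U)$ is lower semicontinuous and vanishes $\nu$-almost everywhere, so it vanishes on $E$. Hence, for $y\in E$, the closure of each $D_j(y)$ lies in $E$. It therefore lies in the same component of $\R^k\setminus\bigcup_iH_i$ as $y$. So we may restrict $\nu$ to one such component without losing invariance. Choose the signs of the $g_j$ so that they are positive on it.

Let $\cone$ be the closed convex cone generated by $E$. Then $g_j\cdot x\geq c_0|x|$ on $\cone$ for every $j$. Let $\Gamma_j$ be the group of linear maps which fix $L_j$ pointwise and preserve $H_j$ and $Q_j$. These maps preserve volume. For $y\notin L_j$, the orbit $\Gamma_jy$ is the relative boundary of $D_j(y)$. Consequently $E$ and $\cone$ are $\Gamma_j$-invariant, and $\cone$ contains $D_j(y)$ and $\pi_jy$ whenever it contains $y$.

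In particular $\cone$ contains a half-line of each $L_j$. By regularity, for each $j$ it also contains a point $y'\notin L_j$. The positive multiples of $D_j(y')$ form an open subset of $\cone$. So the half-line of $L_j$, apart from $0$, lies in the interior of $\cone$.

We now use the characteristic function of the cone (Vinberg, 1963):
$$\chi(y)=\int_{\cone^*}e^{-\xi\cdot y}\,d\xi\in(0,\infty],\qquad\cone^*=\{\xi:\xi\cdot x\geq0\mbox{ for all }x\in\cone\}.$$
The cone $\cone^*$ contains a ball about $g_1$. It follows from the formula that $\chi$ is $\Gamma_j$-invariant, finite in the interior of $\cone$, and strictly convex where finite. Also, $\varphi=\chi^{-1/k}$ is homogeneous of degree one, with $\varphi(x)\leq C|x|$ and $\varphi(x+x')\geq\varphi(x)$ for $x,x'\in\cone$.

Consider a $P_*$-step from $y\in\cone\setminus\{0\}$ to $x\in D_j(y)$. Write $x=(1-\theta)\pi_jy+\theta y''$ with $y''\in\Gamma_jy$. The variable $\theta\in[0,1)$ has density proportional to $\theta^{k-2}(1-\theta^2)$, whatever $y$ and $j$ are. We have:

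(i) $|x|\geq g_j\cdot x=g_j\cdot y\geq c_0|y|$;

(ii) $\varphi(x)\geq(1-\theta)\varphi(\pi_jy)\geq c(1-\theta)|y|$;

(iii) if $\varphi(y)>0$ then $\varphi(x)>\varphi(y)$, since $x$ lies strictly between two points of $\Gamma_jy$.

Put $\psi(x)=\max\{\varphi(x),\varepsilon|x|\}$. We claim that, for small $\varepsilon>0$,
$$P_*\psi^{-a}<\psi^{-a}\quad\mbox{on }\cone\setminus\{0\},\qquad a\in\{k,k+1\}.$$
If $\varphi(y)\geq\varepsilon|y|$, this follows from (iii). Otherwise (i) and (ii) give $\psi(x)/\psi(y)\geq c\max\{(1-\theta)/\varepsilon,1\}$. By bounded convergence, the expectation of the $(-a)$th power of this bound tends to $0$ with $\varepsilon$. The claim follows.

Thus $f=\min\{\psi^{-k},\psi^{-k-1}\}$ satisfies $P_*f<f$. Since $\psi(x)\asymp|x|$ and $k<\gamma<k+1$, the integral $\int f\,d\nu$ is finite. So $\int P_*f\,d\nu<\int f\,d\nu$, contradicting invariance. \qed

\head{Lemma 7} {\em Inequality (\ref{visits}) holds.}

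\head{Proof of Lemma 7.} Suppose not. Then there are measures $\mu_m=\mu_{x_m,\rho_m}$, finite by Lemma 4, with
$$F_m=\max_{r\geq\rho_m}\mu_m(B_r)(\rho_m/r)^\gamma\to\infty.$$
Let $r_m$ attain the maximum. Put $M_m=\mu_m(B_{r_m})\geq F_m$ and $\nu_m(A)=\mu_m(r_mA)/M_m$. By maximality, and since $\mu_m(B_{\rho_m})=1$,
\begin{equation}\label{growth}
\nu_m(B_1)=1,\qquad\nu_m(B_s)\leq s^\gamma+1/M_m\quad\mbox{for all }s>0.
\end{equation}
The measures $\mu_m$ and $\mu_mP$ count the visits of $Y_0,\dots,Y_\sigma$ and of $Y_1,\dots,Y_{\sigma+1}$ respectively. Hence
\begin{equation}\label{balance}
|\nu_m(A)-\nu_mP_{r_m}(A)|\leq1/M_m\quad\mbox{for all Borel sets }A.
\end{equation}
For each $\delta>0$, Lemma 4 gives
\begin{equation}\label{far}
r_m^k\,\mu_m(Z\setminus B_\delta)/M_m\leq C_\delta/F_m\to0.
\end{equation}

First, $r_m\to0$. Otherwise, along a subsequence, (\ref{far}) gives $\nu_m(B_1\setminus B_{1/2})\to0$, contrary to (\ref{growth}). Pass to a subsequence along which $\nu_m$ converges vaguely to a measure $\nu$ on $\R^k$. Then $\nu(B_1)=1$ and $\nu(B_s)\leq s^\gamma$ for all $s$.

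Let $0\leq f\leq1$ be continuous and supported in some ball $B_s$. By Lemma 1(c) and (\ref{growth}), for every radius $S$ whose sphere is $\nu$-null,
\begin{equation}\label{near}
\int_{B_S}P_{r_m}f\,d\nu_m\to\int_{B_S}P_*f\,d\nu.
\end{equation}
With (\ref{balance}) this yields $\nu P_*\leq\nu$. Therefore $\int\varepsilon^{-k}(P_*+P_*^2)(y,B_\varepsilon)\,d\nu(y)\leq2\sqrt\varepsilon$ for every $\varepsilon>0$. Fatou's lemma and Lemma 5 give $\nu(O)=0$.

It remains to show that no mass arrives from infinity, that is, that for each $s$ and all large $S$,
\begin{equation}\label{inflow}
\int_{|y|>S}P_{r_m}(y,B_s)\,d\nu_m(y)\to0.
\end{equation}
Fix a small $\delta>0$. Where $r_m|y|>\delta$, the integrand is at most $C_\delta(sr_m)^k$, so this part tends to $0$ by (\ref{far}). Suppose $S<|y|\leq\delta/r_m$ and the integrand is positive. By Lemma 1(b), for some $j$,
$$|g_j\cdot y|\leq s+Cr_m|y|^2\leq(s/S+C\delta)|y|\leq c_0|y|/2,$$
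provided $\delta$ is small and $S$ is large. Fix $d>2s(1+c_0)/c_0$. Let $A$ be the union of the balls $B_s+de$ over all unit vectors $e$ with $\min_j|g_j\cdot e|\leq c_0/2$. Then $A$ is a compact subset of $O$. If $S\geq2d$, Lemma 2(a) gives $P_{r_m}(y,B_s)\leq2^kP_{r_m}(y,A)$. By (\ref{balance}), this part of the integral is at most $2^k(\nu_m(A)+1/M_m)$, which tends to $0$ because $\nu(A)=0$. This proves (\ref{inflow}).

Now (\ref{balance}), (\ref{near}) and (\ref{inflow}) give $\nu\leq\nu P_*$. So $\nu P_*=\nu$, and Lemma 6 contradicts $\nu(B_1)=1$. \qed

\head{Proof of Proposition 1.} By Lemmas 1(c) and 7, Lemma 3 applies with $\beta=k+1$. \qed

\head{Proof of Proposition $1'$.} If $|N|$ is odd, $z$ is an ideal point by Fact 1. It is also the Condorcet winner (Cox, 1987), and hence accessible. So in both cases the core is accessible and is the ideal point of one voter, say voter $0$. Put $V=-u_0$, so that $V(x)\asymp|x|^2$, and let $Q$ be the quadratic part of $V$ at $0$.

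No direction has a positive inner product with more than $\lfloor|N|/2\rfloor$ of the gradients at $0$. Call a direction {\em favourable} if it attains this number. Every open half-space of directions contains a favourable one. For odd $|N|$, any direction orthogonal to no non-zero gradient is favourable. For $|N|=2n$ we have $n\geq2$, since with two voters both ideal points are in the core. For a direction orthogonal to no non-zero gradient the count is then $n$ or $n-1$. By regularity it changes on crossing a single hyperplane $\nabla u_i(0)^\perp$, and every open half-space is cut by one of these hyperplanes.

Given a unit vector $y$, we can therefore find $x$ with $x-y$ favourable and $Q(x)<Q(y)$. For $x'$ near $x$, $y'$ near $y$ and $r$ small, we get $rx'\succ ry'$ and $V(rx')\leq(1-c)V(ry')$. By compactness, for all small $y$ the set $W(y)$ has a part of volume at least $c|y|^k$ on which $V\leq(1-c)V(y)$. With Lemma 1(a) this gives $w(y)\asymp|y|^k$.

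Outside the slabs in the proof of Lemma 1, a winning proposal needs the vote of voter $0$, so it lowers $V$. The slabs have volume $O(|y|^{k+1})$, and $V\leq CV(y)$ on them. Hence $PV\leq\kappa V$ on some $B_\delta\setminus\{0\}$, with $\kappa<1$.

Let $\zeta$ be the first index with $Y_\zeta\notin B_\delta$. Stopped at $\zeta$, the sequence $\kappa^{-l}V(Y_l)$ is a non-negative supermartingale. So $Y_l\to0$ almost surely on $\{\zeta=\infty\}$. Moreover, for a starting point in $B_r$ with $\rho\leq r\leq\delta$,
$$\Pr(\zeta<\infty)\leq Cr^2,\qquad\E\min\{\zeta,\sigma\}\leq\sum_{l\geq0}\min\{1,C\kappa^lr^2/\rho^2\}\leq Cr/\rho.$$
Choose $\delta'$ so that $\Pr(\zeta<\infty)\leq1/2$ from $B_{\delta'}$. By Lemma 4 the chain reaches $B_{\delta'}$ from anywhere in a bounded expected number of steps. Repeated trials show that $Y_l\to0$, and hence $X_t\to0$, almost surely.

They also show that the finite number $b=\sup_x\E\sigma$ satisfies $b\leq C/\rho+b/2$, so $b\leq C/\rho$. For $r\leq\delta$, starting the count at the first visit to $B_r$ gives $\mu_{x,\rho}(B_r)\leq1+Cr/\rho+Cr^2b\leq Cr/\rho$. For $r>\delta$ the bound $1+b$ suffices. So Lemma 3 applies with $\gamma=1$ and $\beta=k$. \qed

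\head{Proof of Proposition 2.} We may take $Z$ to be the disc of radius $2$ about the origin. Consider the {\em base profile}
$$u_1^\pm(x)=-(x_1+16x_2\mp1)^2-x_2^2,\qquad u_2^\pm(x)=-(x_2-16x_1\mp1)^2-x_1^2.$$
The ideal points are $(\pm1,0)$ and $(0,\pm1)$, and a quarter turn permutes the voters. We show that a small $C^2$-neighbourhood of this profile has the required properties.

{\em The core.} The origin is in the core by Fact 1. Suppose $y_1\leq0<y_2$ and let $v=(16,-1)$. At $y$, the derivatives of $u_1^\pm$ in direction $v$ equal $2y_2>0$, and that of $u_2^-$ equals $514(1+y_2-16y_1)-32y_1>0$. Also $y\cdot v<0$. By symmetry,
\begin{equation}\label{inward}
\mbox{every }y\neq0\mbox{ is beaten by a point nearer to }0.
\end{equation}
So $K=\{0\}$. The lines $L_1,L_2$ are the coordinate axes, the core is regular, and
$$\pi_1y=(y_1+16y_2,0),\qquad\pi_2y=(0,y_2-16y_1).$$

For a nearby profile all core points are near $0$, by Fact 2 and compactness. By Fact 1 they are the solutions near $0$ of $\det(\nabla u_j^+,\nabla u_j^-)=0$, $j=1,2$. For the base profile these determinants are non-zero multiples of $x_2$ and $x_1$. So the perturbed equations have exactly one solution near $0$. It is nobody's ideal point, and its $g_j$ and $Q_j$ are close to those of the base profile. In particular the core is regular.

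{\em Accessibility.} We adapt the idea of Bhattacharya and Ciardiello (2026) of moving across the set which $z$ beats. Take a profile near the base profile, with the origin at its core. We claim that $\pi_jy\succ y$ whenever $y\neq0$ is small and $\operatorname{dist}(y,L_j)\geq|y|/2$. For the base profile both members of pair $j$ gain $\operatorname{dist}(y,L_j)^2$. For a nearby profile their first-order gains still vanish, and the second-order terms change by a small multiple of $|y|^2$. The members of the other pair have first-order gains of order $|y|$ and of opposite signs. This proves the claim, uniformly over nearby profiles.

Every small $y\neq0$ meets the condition for some $j$, say $j=1$. Then $y'=\pi_1y$ beats $y$. If $y'\neq0$, then $\pi_2y'\succ y'$, and these two points lie on opposite sides of $H_1$, because $g_1\cdot\pi_2y'/g_1\cdot y'$ is close to $-256$. By Fact 2, some $x\in H_1$ beats $y'$. If $x\neq0$, strict concavity shows that both members of pair $1$ and at least one member of pair $2$ prefer $0$ to $x$. So the core is accessible from a ball around it whose radius $\delta_0$ does not depend on the profile.

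For the base profile, the closure of the set reachable from any $y\neq0$ contains $0$: otherwise apply (\ref{inward}) and Fact 2 to its point of least norm. By compactness, finitely many chains suffice to lead every point with $|y|\geq\delta_0/2$ into the open ball of radius $\delta_0/2$. These chains survive small perturbations. So the core is accessible for all nearby profiles, and Proposition 1 applies to them.

{\em Repulsion.} For the base profile, a $P_*$-step from $y$ leads to
$$\big(y_1+16(1-\xi)y_2,\ \xi y_2\big)\qquad\mbox{or}\qquad\big(\xi y_1,\ y_2-16(1-\xi)y_1\big),$$
with probabilities proportional to $|y_2|^3$ and $|y_1|^3$ respectively. Here $\xi$ has density $\frac34(1-\xi^2)$ on $(-1,1)$. Put $V(x)=|x|^{-1/2}$. We have $\int_{-1}^1|\xi-\xi_0|^{-1/2}d\xi\leq4$ for every real $\xi_0$. Looking only at the first coordinate, we find that the mean of $V$ after a step of the first kind is at most $\frac34|y_2|^{-1/2}$. For the second kind it is likewise at most $\frac34|y_1|^{-1/2}$. So for $|y|=1$, by the Cauchy--Schwarz inequality,
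$$P_*V(y)\leq\frac34\,\frac{|y_1|^{5/2}+|y_2|^{5/2}}{|y_1|^3+|y_2|^3}\leq\frac34\big(|y_1|^3+|y_2|^3\big)^{-1/2}\leq\frac34\,2^{1/4}<0.9.$$

By Lemma 2(b), for $|y|=1$ the measures $P_r(y,\cdot)$, and hence $P_*(y,\cdot)$, give mass at most $24\varepsilon$ to $B_\varepsilon$, whatever the profile. So $V$ is uniformly integrable with respect to all of them. Since $P_*(y,\cdot)$ is weakly continuous in $y$, the $g_j$ and the $Q_j$, the inequality $\max_{|y|=1}P_*V(y)<0.9$ holds for all nearby profiles.

Fix such a profile, with the origin at its core. By Lemma 1(c) and uniform integrability, $PV\leq0.9V$ on some $B_\delta\setminus\{0\}$. Therefore
$$\Pr(Y_0,\dots,Y_l\in B_\delta)\leq\sqrt\delta\,(0.9)^lV(Y_0)\to0.$$
So the chain almost surely leaves $B_\delta$ after every visit, which proves the first assertion. Outside $B_\delta$ the kernel $P$ has a bounded density, so $PV\leq0.9V+C$ everywhere. Hence $\E V(Y_l)\leq V(Y_0)+10C$ for all $l$, and Markov's inequality gives the second assertion. \qed

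\head{Proof of Proposition 3.} In this proof the core is not at the origin. Let $Z$ be the disc of radius $4$ about the origin and let $z=(2,0)$. Let $h$ be a $C^\infty$ function equal to $1$ for $|x|\leq1/4$ and to $0$ for $|x|\geq1/2$. Put $(c_1,c_2,c_3)=(-1,0,2)$ and $(e_1,e_2,e_3)=(1,1,-1)$. The six pay-offs are, for $j=1,2,3$,
\begin{align*}
u_j(x)&=-|x|^2+2\eta x_2\big(e_jh(x)+j\,h(x-z)\big),\\
v_j(x)&=-(x_1-3)^2-\big(x_2-c_j(x_1-2)\big)^2-\eta jx_2,
\end{align*}
where $\eta>0$ is small. Their Hessians are negative definite. For each $j$, the set $\{u_j\geq-1\}$ is the unit disc. Every majority includes one of these three voters, so no chain starting in the unit disc can leave it. It remains to show that the core is $\{z\}$ and is regular.

We have $\nabla u_j(z)=(-4,2\eta j)=-2\nabla v_j(z)$. So $z$ is in the core and is nobody's ideal point.

Suppose for a moment that $\eta=0$ and that $y\neq0$ is in the core. Every direction having a negative inner product with $y$ is feasible and raises all the $u_j$. So each $\nabla v_j(y)$ is a non-negative multiple of $y$. For $j=2$ this forces $y_2=0$, and then for $j=1$ it forces $y_1=2$. By Fact 2 and compactness, for small $\eta>0$ every core point is therefore close to $0$ or to $z$.

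Near $0$, the first three voters have Euclidean preferences with ideal points $(0,\eta e_j)$. The vectors $\frac12\nabla v_j$ are close to $(5,2)$, $(3,0)$ and $(11,-4)$. The points $(0,\pm\eta)$ are beaten by small moves in the directions $(1,\mp1)$. At any other point near $0$ no gradient vanishes, and the matching in Fact 1 is impossible, because the $\nabla v_j$ are pairwise independent while $\nabla u_1=\nabla u_2$.

Near $z$, a core point must satisfy $\det(\nabla u_{p(j)},\nabla v_j)=0$, $j=1,2,3$, for some permutation $p$. In the three variables $(x_1-2,x_2,\eta)$, the linear parts of these determinants are
$$12x_2-8c_j(x_1-2)+4\eta\,(j-p(j)).$$
Suppose $p$ is not the identity. The vector $(j-p(j))_j$ has zero sum and is not a multiple of $(-4,-1,5)$, so it is not in the span of $(1,1,1)$ and $(c_j)_j$. The three linear parts are then independent. By the inverse function theorem there is no solution near $z$ with small $\eta>0$. If $p$ is the identity, the implicit function theorem applied to two of the equations shows that $x=z$ is the only solution near $z$. Thus $K=\{z\}$.

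Finally, the lines $H_j=(2,-\eta j)^\perp$ are distinct, and $L_j$ has direction close to $(3,2c_j)$. So the core is regular. \qed

\section{Concluding remarks}

Propositions 1 and 2 together show that whether the core is a good prediction can depend on how the committee is observed. Someone who inspects a committee of Proposition 2 at a late date will very probably find its policy close to the core. Someone who reads the list of adopted policies will find no convergence to it. The two observations are compatible because policies near the core are seldom adopted but take very long to overturn. The same mechanism operates in the trap model of Bouchaud (1992).

Two questions remain. We have not characterized the even committees which settle almost surely, although Remark 1 and Proposition 2 show that the answer depends on the shape of preferences. Nor have we found the rate for cores which are not regular. For these, Lemma 1(b) and the first part of the proof of Lemma 3 still show that convergence to a core which is nobody's ideal point cannot be faster than $t^{-1/(k+1)}$.

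\end{document}
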